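# Nonparametric estimation of copula densities when the marginals are not given: the limits of pointwise convergence under strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

The copula density of a stationary strongly mixing sequence with continuous marginals is to be estimated at almost every point, with no information on the mixing rate. When the marginals are unknown, no estimator achieves this, even in probability and even if the density is a polynomial of unknown degree. When the marginals belong to a location–scale or an exponential model, there is an estimator that is strongly consistent for all copula densities if and only if, for some $\varepsilon>0$, no member of the model is an $\varepsilon$-contamination of another. Thus normal marginals may have unknown means, but not an unknown variance.

Suppose instead that the mixing coefficients are $O(n^{-b})$. Then the rank-based Bernstein–Kantorovich estimator with degrees $\lceil n^{a_k}\rceil$, $a_k>0$, $\sum_k a_k<2$, is strongly consistent almost everywhere for every copula density if $\max_k a_k<\min\{2b/(1+b),1\}$. It can fail under the reverse strict inequality.

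*AMS subject classification:* 62G07; 62H05; 62M10

*Keywords:* Contamination; Copula; Kantorovich polynomial; Strong mixing; Universal consistency

## 1. Introduction and notation

This paper asks how much must be known about the marginals of a multivariate time series before its copula density can be estimated pointwise. Let $(Z_s)_{s\in\mathbb Z}$ be a stationary sequence in $\mathbb R^K$, $K\ge2$, with continuous marginal distribution functions $F=(F_1,\dots,F_K)$. The copula is the law of
$$U_s:=F(Z_s)=(F_1(Z_{s1}),\dots,F_K(Z_{sK})),$$
and we suppose that it has a density $f$.

For given $F$, Sancetta [17] proved that the Bernstein–Kantorovich estimator converges to $f$ with probability one, in $L_1$ and almost everywhere. He assumed uniform mixing at a rate tied to the degrees and, for pointwise convergence, integrability of $f(\ln^+f)^{K-1}$. He suggested that the conclusions survive when $F$ is replaced by a strongly consistent estimate, and left a study under minimal conditions open [17, Section 2.1.4].

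We carry out such a study for pointwise convergence. Under strong mixing alone the marginals can always be estimated consistently, but this is not enough. We show that, when they are unknown, every estimator that works for all finitely dependent data fails almost everywhere for some absolutely regular sequence with the independence copula. For location–scale and exponential models of the marginals we determine exactly when this happens. In these models, pointwise estimation of the copula density is possible precisely when the data also supply an *error bound* for the marginals. Finally, under polynomial mixing and for degrees that are powers of $n$, we find the critical exponent for the estimator of [17] with empirical marginals. It restricts the largest degree, whereas the usual conditions restrict the product of the degrees.

The Bernstein copula was introduced in [18]. The associated density estimator has been studied for independent data in [3,12] and for strongly mixing data in [4]. In this literature, and in that on kernel methods (e.g. [10]), the density is locally smooth and estimation of the marginals has no first order effect. The empirical copula under dependence is treated in [5]. For ordinary density estimation, the results known to us for strongly mixing or related sequences either assume a mixing rate or tune the estimator to it (e.g. [7,11,14,20]).

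The closest negative result is due to Adams and Nobel [1], who showed that no density estimator is consistent for all ergodic sequences. Consistency is restored by a known bound on the variation of the density [15]. We follow [1] in building a process against a given estimator, but the obstruction here is different. It occurs among mixing sequences, and it disappears when the marginals are given. Its mechanism is related to Littlewood's example on tangential limits [13].

Section 2 states the results and Section 3 contains the proofs.

### 1.1. Notation

Distribution functions are identified with the measures they define. For $K$-tuples $F,G$ we put $\|F-G\|:=\max_k\sup_x|F_k(x)-G_k(x)|$, and topological terms refer to this metric. We write $G\le cF$ if $G_k(B)\le cF_k(B)$ for all $k$ and all Borel sets $B$. The quantile map $G^{-1}$ acts componentwise. A *model* $\mathcal M$ is a set of $K$-tuples of continuous distribution functions.

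The law of $U_s$ is $\mu$ and the empirical measure of $U_1,\dots,U_n$ is $\mu_n$. The tuple of empirical marginals of $Z_1,\dots,Z_n$ is $\mathbb F_n$. Lebesgue measure is $|\cdot|$, and a.e. refers to it. The letters $C,c$ denote positive constants that may change from line to line.

Let $\alpha(q):=\sup|\Pr(A\cap B)-\Pr(A)\Pr(B)|$, where $A\in\sigma(Z_s,s\le0)$ and $B\in\sigma(Z_s,s\ge q)$. Let $\beta(q)\ge\alpha(q)$ be the total variation distance between the joint law of $(Z_s)_{s\le0}$ and $(Z_s)_{s\ge q}$ and the product of their laws. The sequence is *strongly mixing* if $\alpha(q)\to0$, *absolutely regular* if $\beta(q)\to0$, and *finitely dependent* if $\beta(q)=0$ for some $q$.

An *estimator* is a sequence of Borel functions $\hat f_n(u)=\hat f_n(u;Z_1,\dots,Z_n)$. It is *strongly a.e. consistent* if $\hat f_n(u)\to f(u)$ almost surely (a.s.) for a.e. $u$. It is *weakly a.e. consistent* if the same holds in probability.

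## 2. Copula density estimation with unknown marginals

For degrees $m=(m_1,\dots,m_K)$ and $u,v\in[0,1]^K$, let
$$\kappa_m(u,v):=\prod_{k=1}^K(m_k+1)\binom{m_k}{i_k}u_k^{i_k}(1-u_k)^{m_k-i_k},\qquad i_k:=\min\{\lfloor(m_k+1)v_k\rfloor,m_k\}.$$
The Kantorovich operator is $\mathcal K_mg(u):=\int\kappa_m(u,v)g(v)\,dv$. The estimator of [17] and its rank-based version are
$$f_n(u):=\frac1n\sum_{s=1}^n\kappa_m(u,U_s),\qquad f_n^R(u):=\frac1n\sum_{s=1}^n\kappa_m(u,\mathbb F_n(Z_s)).\tag{1}$$
Our first results concern all estimators. They use the following conditions.

**Condition 1.** $(Z_s)_{s\in\mathbb Z}$ is stationary and strongly mixing, with continuous marginals $F$ and a copula density $f$.

**Condition 2.** The model $\mathcal M$ is of one of two kinds.

(i) *Location–scale.* It consists of the images of one tuple under a closed subgroup of the group of maps $z\mapsto(\sigma_kz_k+\theta_k)_{k\le K}$, $\sigma_k>0$.

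(ii) *Exponential.* It consists of the tuples with $F_k(dx)=\exp\{\theta_k\cdot T_k(x)-\Lambda_k(\theta_k)\}\rho_k(dx)$. Here the measures $\rho_k$ have no atoms and $(\theta_1,\dots,\theta_K)$ ranges over a product of open Euclidean sets.

**Condition 3.** There is $\varepsilon>0$ such that no two distinct members $F,G$ of $\mathcal M$ satisfy $G\le(1+\varepsilon)F$.

**Remark 4.** The relation $G\le(1+\varepsilon)F$ means that $F=(G+\varepsilon H)/(1+\varepsilon)$ for some tuple $H$. We then call $F$ an $\varepsilon$-contamination of $G$. Conditions of this type are used to identify mixture proportions [2].

A *band* for a class of sequences is a pair of statistics $(\hat F_n,d_n)$, where $\hat F_n$ is a tuple of distribution functions, such that for each sequence in the class, a.s.,
$$d_n\to0\qquad\text{and}\qquad\|\hat F_n-F\|\le d_n\ \text{ for all large }n.$$
The main result is the following.

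**Theorem 5.** *Suppose Condition 2 holds, and let $\mathcal Z$ be the class of sequences satisfying Condition 1 with marginals in $\mathcal M$. The following are equivalent.*

*(a) Some estimator is strongly a.e. consistent for every sequence in $\mathcal Z$.*

*(b) Some estimator is weakly a.e. consistent for every absolutely regular sequence in $\mathcal Z$ whose copula density is a polynomial.*

*(c) Condition 3 holds.*

*(d) There is a band for $\mathcal Z$.*

**Corollary 6.** *Statement (a) holds for normal marginals with unknown means and known variances. Statement (b) fails if one marginal is normal with unknown variance, or is Student, logistic or Laplace with unknown location, even when everything else about the marginals is known. In particular, (b) fails for the model of all continuous marginals.*

The two halves of Theorem 5 extend beyond Condition 2. For the positive half we define an estimator. Put
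$$\ell_j:=4^{Kj},\qquad B_{j,t}:=\{t\ell_j+1,\dots,(t+1)\ell_j\},\qquad\omega_{j,t}:=\frac{1/t}{1+1/2+\dots+1/2^j}\quad(1\le t\le2^j).$$
Given a band, let $j$ be the largest positive integer with $d_n\le4^{-j}$ and $(2^j+1)\ell_j\le n$. If there is none, set $f_n^*:=1$. Otherwise let $A_j(u)$ be the dyadic cube of side $2^{-j}$ containing $u$. Let $f_n^*(u)$ be the lower median, with weights $\omega_{j,t}$, of the block histograms
$$\frac{\#\{s\in B_{j,t}:\hat F_n(Z_s)\in A_j(u)\}}{\ell_j\,|A_j(u)|},\qquad t=1,\dots,2^j.\tag{2}$$

**Theorem 7.** *(i) Suppose $\mathcal M$ is a countable union of compact sets and satisfies Condition 3. Then there is a band for the class of sequences satisfying Condition 1 with marginals in $\mathcal M$.*

*(ii) If a class of sequences satisfying Condition 1 has a band, then $f_n^*$ is strongly a.e. consistent for every sequence in the class.*

**Theorem 8.** *Suppose $\mathcal M$ contains $F$ and $G^1,G^2,\dots$ such that*
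$$G^l\le(1+\varepsilon_l)G^{l+1},\qquad\sum_l\varepsilon_l<\infty,\qquad G^l\to F.\tag{3}$$
*Let $D$ be the set of $t\in(0,1)$ with $(G_1^l)^{-1}(t)\ne F_1^{-1}(t)$ for all large $l$. Let $\hat f_n$ be weakly a.e. consistent for every stationary finitely dependent sequence with marginals in $\mathcal M$ and polynomial copula density. Then there is a stationary absolutely regular sequence with marginals $F$ and copula density $f\equiv1$ such that*
$$\limsup_{n\to\infty}\Pr\big(\hat f_n(u)\le3/4\big)=1\qquad\text{for a.e. }u\in D\times[0,1]^{K-1}.$$

We now return to (1), with arbitrary continuous marginals and a polynomial mixing rate.

**Theorem 9.** *Let $m_k=\lceil n^{a_k}\rceil$, where $a_k>0$ and $\sum_ka_k<2$. Let $b>0$ and $\tau:=\min\{2b/(1+b),1\}$.*

*(i) If $\max_ka_k<\tau$, then $f_n^R$ is strongly a.e. consistent for every sequence satisfying Condition 1 with $\alpha(q)=O(q^{-b})$.*

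*(ii) If $\max_ka_k>\tau$, there is such a sequence, with $f\le2$, for which $f(u)=1$ and $\liminf_nf_n^R(u)=0$ a.s. on a set of $u$ of positive measure.*

**Remark 10.** The proof also shows that $f_n$ is strongly a.e. consistent for all these degrees and every $b>0$. The restriction on $\max_ka_k$ is therefore caused entirely by estimation of the marginals. For degrees of this form, [17, Theorem 10] requires given marginals, uniform mixing, the logarithmic integrability condition and at best $\sum_ka_k<2/3$.

### 2.1. Further remarks

#### 2.1.1. Why the marginals matter

A regime that is rare and very long may not yet have occurred in the sample. When it does occur, it adds mass. The data therefore give approximate lower bounds on small probabilities, but no comparable upper bounds. This is a one-sided problem in the spirit of [9]. Condition 3 ensures that the lower bounds locate $F$.

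For the same reason, the sample may show small holes in the density that are filled later. With given marginals the holes stay in place. Under (3), the apparent marginals keep drifting, and they carry the holes across the whole of $D\times[0,1]^{K-1}$.

#### 2.1.2. A known mixing rate can replace the model

Suppose $\alpha(q)\le\bar\alpha(q)$ for a known sequence $\bar\alpha(q)\to0$. By Chebyshev's inequality on a grid of quantiles, $\mathbb E\|\mathbb F_n-F\|\to0$ uniformly over this class. Choose increasing $n_l$ for which this expectation is at most $4^{-l}$. Then $(\mathbb F_{n_l},2^{-l})$, used for $n_l\le n<n_{l+1}$, is a band, and Theorem 7(ii) applies. So it suffices to know either the marginals or a mixing rate, however slow.

#### 2.1.3. Polynomial form of the estimator

The estimator $f_n^*$ is a weighted median of means (see [14] for the unweighted version under mixing). It may be replaced by the polynomial $\mathcal K_mf_n^*$ with $m_k=32^j$. Indeed $f_n^*\le2^{Kj}$, and a.e. $u$ is at distance at least $4^{-j}$ from the boundary of $A_j(u)$ for all large $j$. Hoeffding's inequality then gives $\mathcal K_mf_n^*(u)-f_n^*(u)\to0$.

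#### 2.1.4. What is not covered

We do not settle the case $\max_ka_k=\tau$ in Theorem 9. For models outside Condition 2, Theorems 7 and 8 need not exhaust all possibilities.

## 3. Proofs

We start with a covariance inequality and two consequences of it. Condition 1 is assumed in Lemmas 11–13.

**Lemma 11** (Dehling and Philipp [8, Lemma 2.2]). *Let $\xi^-$ and $\xi^+$ take values in a separable Hilbert space and be measurable with respect to $\sigma(Z_s,s\le0)$ and $\sigma(Z_s,s\ge q)$, respectively. Then, with an absolute constant $C$,*
$$|\mathbb E\langle\xi^-,\xi^+\rangle-\langle\mathbb E\xi^-,\mathbb E\xi^+\rangle|\le C\alpha(q)^{1/2}\big(\mathbb E\|\xi^-\|^4\,\mathbb E\|\xi^+\|^4\big)^{1/4}.$$

The first consequence bounds the error of a histogram in which each cell has its own sample size.

**Lemma 12.** *Let $0<\gamma<1$, and let $\mathcal A$ be a countable family of disjoint Borel subsets of $[0,1]^K$. If the integers $n_A\ge n$ satisfy $n_A^{1-\gamma}|A|\ge1$, then*
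$$\sum_{A\in\mathcal A}\mathbb E|\mu_{n_A}(A)-\mu(A)|\le C_\gamma\big(n^{-\gamma/8}+\alpha(\lfloor n^{\gamma/4}\rfloor)^{1/4}\big).$$

**Proof.** The left side is at most $2$, so we may take $n$ large. We may also take $\mathcal A$ finite. Put $q:=\lfloor n^{\gamma/4}\rfloor$, $X_s:=U_{qs}$ and $\nu(A):=\mu(A)+|A|$. Let $S_i^+(A)$ and $S_i^-(A)$ count the visits of $X_s$ to $A$ for $1\le s\le2^i$ and for $-2^i<s\le0$, respectively. Define
$$\lambda_{A,l}:=\frac{2^{-l}}{\nu(A)},\qquad c_{i,l}(A):=\operatorname{Cov}\big(e^{-\lambda_{A,l}S_i^-(A)},e^{-\lambda_{A,l}S_i^+(A)}\big),\qquad\Gamma_i(A):=\sum_{l\ge0}\frac{|c_{i,l}(A)|}{2^i\lambda_{A,l}}.$$

We first show that, for any choice of indices $i(A)$,
$$\sum_A\Gamma_{i(A)}(A)\le C\alpha(q)^{1/2}.\tag{4}$$
Let $\xi^\pm$ have coordinates $(2^{i(A)}\lambda_{A,l})^{-1/2}\big(1-\exp\{-\lambda_{A,l}S^\pm_{i(A)}(A)\}\big)$, indexed by $(A,l)$. Multiply each coordinate of $\xi^+$ by the sign of $c_{i(A),l}(A)$. The left side of (4) is then the covariance in Lemma 11. Summing two geometric series gives $\sum_l\lambda_{A,l}^{-1}\min\{1,\lambda_{A,l}S\}^2\le4S$, so
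$$\|\xi^\pm\|^2\le4Y^\pm,\qquad Y^\pm:=\sum_A2^{-i(A)}S^\pm_{i(A)}(A).$$
Let $T$ be the shift of $(X_s)$. Stationarity, disjointness and the $L_2$ maximal ergodic inequality give
$$\mathbb E(Y^+)^2=\sum_A\mathbb E\Big[I_A(X_0)\,2^{-i(A)}\sum_{s=1}^{2^{i(A)}}Y^+\circ T^{-s}\Big]\le\mathbb E\sup_r\frac1r\sum_{s=1}^rY^+\circ T^{-s}\le2\big(\mathbb E(Y^+)^2\big)^{1/2}.$$
Hence $\mathbb E(Y^+)^2\le4$, and the same holds for $Y^-$. Lemma 11 yields (4).

Now fix $A$, and call $l$ admissible if $n_A^{1-3\gamma/4}\le2^l\le n_A^{1-\gamma/2}$. For such $l$ we have $\lambda:=\lambda_{A,l}\le n^{-\gamma/4}$. Put $y:=\mu(A)/\nu(A)=\mathbb E\lambda S_l^+(A)\le1$ and $L_i:=\mathbb Ee^{-\lambda S_i^+(A)}$. Then $L_{i+1}=L_i^2+c_{i,l}(A)$, and telescoping gives
$$L_l\le L_0^{2^l}+\sum_{i<l}2^{l-i-1}|c_{i,l}(A)|,\qquad L_0^{2^l}=\big(1-\mu(A)(1-e^{-\lambda})\big)^{2^l}\le e^{-y+\lambda/2}.$$
With $\Psi(x):=e^{-x}-1+x$, it follows that
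$$\nu(A)\,\mathbb E\Psi(\lambda S_l^+(A)-y)=\nu(A)(e^yL_l-1)\le\lambda\nu(A)+2\sum_{i<l}\frac{|c_{i,l}(A)|}{2^i\lambda}.$$

Apart from fewer than $q2^l\le n^{-\gamma/4}n_A$ indices, $\{1,\dots,n_A\}$ splits into arithmetic progressions of step $q$ and length $2^l$. The function $\Psi$ is convex, and $0\le\Psi(x)\le|x|$ for $x\ge-1$. Therefore
$$\Delta(A):=\nu(A)\,\mathbb E\Psi\Big(\frac{\mu_{n_A}(A)-\mu(A)}{\nu(A)}\Big)\le3n^{-\gamma/4}\nu(A)+2\sum_{i<\log_2n_A}\frac{|c_{i,l}(A)|}{2^i\lambda_{A,l}}.$$
There are at least $(\gamma/8)\log_2n_A$ admissible $l$. Averaging over them gives
$$\Delta(A)\le3n^{-\gamma/4}\nu(A)+C_\gamma\max_{i<\log_2n_A}\Gamma_i(A).$$
By (4) and $\sum_A\nu(A)\le2$, we obtain $\sum_A\Delta(A)\le\delta:=C_\gamma(n^{-\gamma/4}+\alpha(q)^{1/2})$. Finally, $|x|\le\eta+3\Psi(x)/\eta$ for $x\ge-1$ and $0<\eta\le1$. Take $\eta=\min\{1,\delta^{1/2}\}$. □

The second consequence is a strong law in which the function changes with the sample size. The weights $\omega_{j,t}$ are chosen so that the forward and backward averages differ by a small multiple of a truncated ergodic Hilbert transform (cf. [6]).

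**Lemma 13.** *For each $j$, let $g_j$ be a measurable function of $\ell_j$ observations with values in $[0,1]$, and let $g_{j,t}$ be its value on the block $B_{j,t}$. Then*
$$\sum_{t=1}^{2^j}\omega_{j,t}\,g_{j,t}-\mathbb Eg_{j,1}\to0\quad\text{a.s.}$$

**Proof.** Put $V_j^\pm:=\sum_t\omega_{j,t}(g_{j,\pm t}-\mathbb Eg_{j,1})$. Non-adjacent blocks give covariances of at most $4\alpha(\ell_j)$, so $\mathbb E(V_j^\pm)^2\le Cj^{-2}+4\alpha(\ell_j)\to0$. The sums $\sum_{t\le N}t^{-1}\sin t\theta$ are bounded uniformly in $N$ and $\theta$. Hence the spectral representation of the stationary sequence $(g_{j,t})_{t\in\mathbb Z}$ gives
$$\mathbb E(V_j^+-V_j^-)^2\le Cj^{-2}.$$
By Chebyshev's inequality, the event $\Omega_i:=\{|V_j^+-V_j^-|\le j^{-1/4}\text{ for all }j\ge i\}$ has probability tending to one.

Fix $\eta>0$. For $i\le j\le i'$ define
$$w_j^\pm:=\exp\{j^{1/4}(V_j^\pm-\eta)\},\qquad W^\pm:=\sum_{j=i}^{i'}w_j^\pm,\qquad\xi_j^\pm:=\Big(\frac{w_j^\pm}{1+W^\pm}\Big)^{1/2}.$$
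The vectors $\xi^\pm$ have norm at most one. The first depends on times $s\le0$ and the second on times $s>\ell_i$. Splitting according to whether $V_j^\pm>\eta/2$ and using the Cauchy–Schwarz inequality,
$$\|\mathbb E\xi^\pm\|^2\le2\sup_{j\ge i}\Pr(V_j^\pm>\eta/2)+2\sum_{j\ge i}e^{-\eta j^{1/4}/2}.$$
By Lemma 11, $\mathbb E\langle\xi^-,\xi^+\rangle\to0$ as $i\to\infty$, uniformly in $i'$.

This inner product is nonnegative. On $\Omega_i$ we have $e^{-1}\le w_j^-/w_j^+\le e$, so it is at least $e^{-1}W^+/(1+W^+)$. If in addition $V_j^+>\eta$ for some $j\in[i,i']$, it is at least $1/(2e)$. Thus $\Pr(\sup_{j\ge i}V_j^+>\eta)\to0$. The same argument applies to $1-g_j$. □

**Proof of Theorem 7.** (i) Enumerate the pairs $(k,J)$, where $k\le K$ and $J$ is a bounded open interval with rational endpoints. Assign a pair $(k_j,J_j)$ to each $j$ so that every pair occurs along an infinite arithmetic progression, for example through the exponent of $2$ in $j$. Let $\varphi_{j,t}$ be the proportion of $s\in B_{j,t}$ with $Z_{sk_j}\in J_j$. With $\varepsilon$ from Condition 3, say that $G\in\mathcal M$ *fails test* $j$ if
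$$\sum_t\omega_{j,t}\,I\{\varphi_{j,t}>(1+\varepsilon)G_{k_j}(J_j)\}>\frac{1+\varepsilon/2}{1+\varepsilon}.$$
Let $j(n)$ be the largest $j$ with $(2^j+1)\ell_j\le n$. Let $\mathcal C_n$ consist of the members of $\mathcal M$ that fail no test with $j(n)/2\le j\le j(n)$.

For the true $F$, Markov's inequality bounds the mean of each indicator by $1/(1+\varepsilon)$. By Lemma 13, a.s. $F\in\mathcal C_n$ for all large $n$.

Let $G\ne F$. By Condition 3, there are a pair $(k,J)$ and a rational $r$ with
$$F_k(J)>r>(1+\varepsilon)G_k(J).$$
Along the $j$ assigned to this pair, $\Pr(\varphi_{j,1}>r)\to1$ by the ergodic theorem. By Lemma 13, $\sum_t\omega_{j,t}I\{\varphi_{j,t}>r\}\to1$ a.s. along these $j$. So the neighbourhood $\{G':(1+\varepsilon)G'_k(J)<r\}$ of $G$ is eventually disjoint from $\mathcal C_n$. There are only countably many triples $(k,J,r)$. Hence, a.s., every compact subset of $\mathcal M\setminus\{F\}$ is eventually disjoint from $\mathcal C_n$.

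Write $\mathcal M=\bigcup_i\mathcal M_i$ with $\mathcal M_i$ compact. Let $i_n$ be the least $i$ such that $\mathcal M_i$ meets $\mathcal C_n$, and put
$$d_n:=\sup\{\|\mathbb F_n-G\|:G\in\mathcal C_n\cap\mathcal M_{i_n}\},$$
with $d_n:=1$ if $\mathcal C_n$ is empty. This is measurable, because $\mathcal C_n$ depends on finitely many counts. A.s., $i_n$ is eventually the least $i$ with $F\in\mathcal M_i$. The set $\mathcal C_n\cap\mathcal M_{i_n}$ then contains $F$ and shrinks to it. Since $\|\mathbb F_n-F\|\to0$ by ergodicity, $(\mathbb F_n,d_n)$ is a band.

(ii) Fix $\eta>0$. Call a dyadic cube $A$ of side $2^{-j}$ bad if $\mathbb E|\mu_{\ell_j}(A)-\mu(A)|>\eta|A|$. Among the bad cubes with $j\ge j_0$, the maximal ones are disjoint. By Lemma 12 with $\gamma=1/2$, their total volume tends to zero as $j_0\to\infty$. Together with Lebesgue's differentiation theorem, this gives
$$\mathbb E\big|\mu_{\ell_j}(A_j(u))/|A_j(u)|-f(u)\big|\to0\quad\text{for a.e. }u.\tag{5}$$

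Let $N(A)$ be the set of points within sup-distance $4^{-j}$ of the boundary of $A$. The marginals of $\mu$ are uniform and these sets have bounded overlap, so $\sum_A\mu(N(A))\le C2^{-j}$, the sum being over cubes of side $2^{-j}$. Thus $\sum_j\int\mu(N(A_j(u)))/|A_j(u)|\,du<\infty$, and
$$\mu(N(A_j(u)))/|A_j(u)|\to0\quad\text{for a.e. }u.\tag{6}$$

Fix $u$ satisfying (5) and (6). Write $A=A_j(u)$, and let $\mu_{j,t}$ be the empirical measure of $(U_s)_{s\in B_{j,t}}$. Whenever $\|\hat F_n-F\|\le4^{-j}$, the quantity (2) differs from $f(u)$ by at most
$$R_{j,t}:=\big|\mu_{j,t}(A)/|A|-f(u)\big|+\mu_{j,t}(N(A))/|A|.$$
Since $\mathbb ER_{j,1}\to0$, Lemma 13 gives $\sum_t\omega_{j,t}I\{R_{j,t}>\eta\}\to0$ a.s. for every $\eta>0$. By the definition of a band, the index $j$ used by $f_n^*$ tends to infinity and eventually satisfies $\|\hat F_n-F\|\le4^{-j}$. Hence the weighted median converges to $f(u)$ a.s. □

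For the negative result we modify a stationary sequence, whose terms have law $P$, by two operations. Each uses fresh randomness and has a *horizon* $n\ge1$. Its *cost* is a bound on the probability that it changes $(Z_1,\dots,Z_n)$. Below, $d_{TV}$ is the total variation distance.

*Contamination.* Let $P'=(1-p)P+pH$, with $0<p<1$ and $H$ a probability measure. Mark each integer independently with probability $1-(1-p)^{1/n}$. Call $s$ covered if $(s-n,s]$ contains a mark, which has probability $p$. At covered times, replace $Z_s$ by independent draws from $H$. The new law is $P'$ and the cost is $2p$, whatever the horizon.

*Perturbation.* For any $P'$, apply the transition kernel of a maximal coupling of $P$ and $P'$ independently to each $Z_s$. The new law is $P'$ and the cost is $n\,d_{TV}(P,P')$.

**Lemma 14.** *Start from an i.i.d. sequence and apply infinitely many such operations, with summable costs. Every intermediate sequence is stationary and finitely dependent. Each $Z_s$ is a.s. changed only finitely often, and the limit sequence is stationary and absolutely regular.*

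**Proof.** An intermediate sequence is a finite-range, shift-equivariant function of i.i.d. variables. The limit exists by the Borel–Cantelli lemma and is stationary.

Repeat the construction ignoring all marks at times $s\le0$, and call the result $Z'$, with $Z'_s:=0$ if there is no limit. Then $(Z'_s)_{s\ge1}$ is independent of $(Z_s)_{s\le0}$. Moreover, $Z'_s=Z_s$ for all $s\ge q$, unless a mark at a time $s\le0$ covers $q$. Hence $\beta(q)\le2\sum p$, the sum being over contaminations with horizon greater than $q$. This tends to zero. □

**Proof of Theorem 8.** We may assume $\varepsilon_l>0$. Let $\Pi_l:=G_1^l\otimes\dots\otimes G_K^l$ and $1-p_l:=(1+\varepsilon_l)^{-K}$. By (3), $\sum_lp_l<\infty$ and
$$\Pi_{l+1}=(1-p_l)\Pi_l+p_lH_l$$
for probability measures $H_l$. In particular, $\Pi_l\to F_1\otimes\dots\otimes F_K$ in total variation.

The construction has stages $j=1,2,\dots$. Stage $j$ starts with a horizon $n$ and a sequence of law $\Pi_{l_0}$, where $\sum_{l\ge l_0}p_l\le2^{-j}$. At the first stage, the sequence is i.i.d. and $n=1$. Put $\eta:=2^{-j}/n$ and $D':=D\times[0,1]^{K-1}$.

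*Step 1: a small hole that visits most of $D'$.* For $l\ge l_0$ define
$$\pi_l:=\prod_{l_0\le i<l}(1-p_i),\qquad w_l:=\pi_l\frac{d\Pi_{l_0}}{d\Pi_l}\in[0,1],\qquad x^l(u):=(G^l)^{-1}(u),\qquad v^l(u):=G^{l_0}(x^l(u)).$$
Call $l$ good for $u$ if $w_l(x^l(u))\ge1/2$. Since $\int w_l(x^l(u))\,du=\pi_l\ge1-2^{-j}$, each $l$ is good outside a set of measure at most $2\cdot2^{-j}$. By Fatou's lemma, infinitely many $l$ are good outside a set of at most the same measure.

For a.e. $u\in D'$, the numbers $x_1^l(u)$ converge to $F_1^{-1}(u_1)$ and eventually differ from it. They therefore take infinitely many values along any infinite set of indices. Also $(G_1^{l_0})^{-1}(G_1^{l_0}(x_1))=x_1$ for $\Pi_{l_0}$-almost every $x$. So, for a.e. $u$ and good $l$, the number $v_1^l(u)$ determines $x_1^l(u)$.

Choose $N$ with $(1-\eta)^N\le2^{-j}$. By the above, we can choose $l_1>l_0$ and then an integer $L$ with the following property. For all $u\in D'$ outside a set of measure $3\cdot2^{-j}$, the integers $\lfloor Lv_1^l(u)\rfloor$, for good $l\in[l_0,l_1]$, take at least $N$ values.

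With independent uniform phases $\phi_0,\dots,\phi_L$ on $[0,1]$, let
$$\mathcal H:=\{v\in[0,1]^K:(Lv_1+v_2+\phi_{\lfloor Lv_1\rfloor})\bmod1<\eta\}.$$
Points with different values of $\lfloor Lv_1\rfloor$ belong to $\mathcal H$ independently, each with probability $\eta$. By Fubini's theorem we can fix the phases so that
$$\text{for all }u\in D'\text{ outside a set of measure }4\cdot2^{-j},\text{ some good }l\in[l_0,l_1]\text{ has }v^l(u)\in\mathcal H.\tag{7}$$

The integral of $I_{\mathcal H}$ in $v_1$ alone, or in $v_2$ alone, equals $\eta$. Thus $g:=(1-I_{\mathcal H})/(1-\eta)$ is a copula density. Define
$$P_{l_0}(dx):=g(G^{l_0}(x))\,\Pi_{l_0}(dx),\qquad P_{l+1}:=(1-p_l)P_l+p_lH_l.$$
Then $P_l=\Pi_l+\pi_l(P_{l_0}-\Pi_{l_0})$. This law has marginals $G^l$ and copula density
$$g_l(u)=1+w_l(x^l(u))\big(g(v^l(u))-1\big).$$
In particular, $g_l(u)\le1/2$ for the index $l$ in (7).

*Step 2: the operations.* To *smooth* a law is to keep its marginals and apply $\mathcal K_m$ to its copula density. The result has a polynomial copula density, and upper bounds on the density are preserved. It is arbitrarily close in total variation when all degrees are large. Put $\delta:=2^{-j}(l_1-l_0+1)^{-2}$.

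First perturb the law from $\Pi_{l_0}$ to $P_{l_0}$, at cost $n\eta=2^{-j}$. Then do the following for $l=l_0,\dots,l_1$.

1. Smooth the current law by a perturbation of cost at most $\delta$ at the current horizon. The sequence is now finitely dependent, with marginals $G^l$ and a polynomial copula density $\tilde g_l$. Denote its distribution by $\Pr_{j,l}$.
2. By the assumption on $\hat f_n$ and dominated convergence, choose $n_{j,l}$ larger than the current horizon such that
$$\int{\Pr}_{j,l}\big(|\hat f_{n_{j,l}}(u)-\tilde g_l(u)|>1/8\big)\,du\le\delta.\tag{8}$$
Make $n_{j,l}$ the new horizon.
3. If $l<l_1$, contaminate with $p_l$ and $H_l$.

At each step the current law is at most $\Pi_l/(1-\eta)$. Hence a contamination with $p=\eta$ takes the last of these laws to $\Pi_{l_1}$. End the stage by contaminating with $(p_l,H_l)$ for $l=l_1,l_1+1,\dots$, until the remaining $p_l$ sum to at most $2^{-j-1}$. The total cost of the stage is at most $6\cdot2^{-j}$.

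*Step 3: the limit.* By Lemma 14, the limit sequence is stationary and absolutely regular. The law of its terms is $\lim_l\Pi_l$, so it has marginals $F$ and $f\equiv1$.

Mixing two laws with the same $H_l$ does not increase their distance. So, at stage $j$, $\sum_l\int|\tilde g_l-g_l|\,du\le2(l_1-l_0+1)^2\delta=2\cdot2^{-j}$. Combine this with (7), Markov's inequality and the Borel–Cantelli lemma. For a.e. $u\in D'$ and all large $j$, there is an index $l=l(j,u)$ of stage $j$ with $\tilde g_l(u)\le5/8$.

The integrals in (8) are summable over all $j$ and $l$. Hence, for a.e. such $u$, $\Pr_{j,l}(\hat f_{n_{j,l}}(u)\le3/4)\to1$ along these indices. All later operations have horizon at least $n_{j,l}$, and their total cost is at most $12\cdot2^{-j}$. The same limit therefore holds for the final sequence. □

**Proof of Theorem 5.** A model satisfying Condition 2 is a continuous image of a countable union of compact parameter sets. So Theorem 7 gives (c)⇒(d)⇒(a), and (a)⇒(b) is immediate. Suppose (c) fails. By Theorem 8, (b) fails once we find a chain (3) with $|D|>0$, possibly after relabelling the coordinates.

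In a location–scale model, the group acts transitively and preserves the relation $G\le(1+\varepsilon)F$. We can therefore choose successively $G^{l+1}\ne G^l$ with $G^l\le(1+2^{-l})G^{l+1}$. This sequence converges in total variation to a tuple $F$ of continuous distributions. By the convergence of types theorem and closedness of the group, $F\in\mathcal M$.

Subsequences also satisfy (3). After passing to one and relabelling, we may assume $G_1^l\ne F_1$ for all $l$. Then $(G_1^l)^{-1}=\sigma F_1^{-1}+\theta$ with $(\sigma,\theta)\ne(1,0)$. As $F_1^{-1}$ is strictly increasing, the two quantile functions agree at one point at most. Thus $|D|=1$.

In an exponential model, take distinct members with $G\le2F$. Say $G_1\ne F_1$, with parameters $\theta+\zeta$ and $\theta$. Then $\zeta\cdot T_1$ is essentially bounded above and not essentially constant. For large $l$, obtain $G^l$ from $F$ by changing the first parameter to $\theta+2^{-l}\zeta$. Since $\Lambda_1$ is smooth, (3) holds with $\varepsilon_l=O(2^{-l})$. For $t\in(0,1)$,
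$$\lim_l2^l\big(G_1^l(F_1^{-1}(t))-t\big)=\int_0^t\Big(\zeta\cdot T_1(F_1^{-1}(s))-\int\zeta\cdot T_1\,dF_1\Big)ds.$$
The right side is continuous in $t$ and not identically zero. Every $t$ at which it is nonzero belongs to $D$, so $|D|>0$. □

**Proof of Corollary 6.** The ratio of two normal densities with equal variances and different means is unbounded, so Condition 3 holds. On the other hand, $N(\theta,\sigma'^2)\le(\sigma/\sigma')N(\theta,\sigma^2)$ for $\sigma'<\sigma$. The Student, logistic and Laplace log-densities are Lipschitz, so a shift by $\theta$ multiplies the density by at most $e^{C|\theta|}$. In these cases Condition 3 fails. Failure of (b) passes to any larger model. □

**Proof of Theorem 9.** The ranks of the $Z_s$ and of the $U_s$ agree a.s., so we may assume $Z_s=U_s$.

(i) Put $h_k:=n^{-a_k/2}$. For $u\in(0,1)^K$, let $\tilde\kappa_n(u,\cdot)$ be the product of the normal densities with means $u_k$ and variances $u_k(1-u_k)h_k^2$. Put $\tilde f_n(u):=\int\tilde\kappa_n(u,v)\,\mu_n(dv)$. Write $x_n\simeq y_n$ if $x_n=(1+o(1))y_n+o(1)$.

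For fixed $u$, uniformly in $v$,
$$\kappa_m(u,v)\simeq\tilde\kappa_n(u,v)\simeq\tilde\kappa_{n'}(u,v)\qquad\text{if }n'/n=1+O(n^{-c}).\tag{9}$$
Indeed, the ratios tend to one in the window $\{v:|v_k-u_k|\le h_k\ln n\text{ for all }k\}$, the first by the de Moivre–Laplace local limit theorem. Outside this window all three kernels are at most $n^Ce^{-c\ln^2n}$, the first by Hoeffding's inequality.

*Given marginals.* Partition the cube into congruent boxes $A$ with sides of order $h_kn^{-\eta}$. For small $\eta,\gamma>0$ and large $n$ we have $n^{1-\gamma}|A|\ge1$, because $\sum_ka_k<2$. On a compact set $Q\subset(0,1)^K$, uniformly in $v$,
$$\int_Q\tilde\kappa_n(u,v)\,du\le C,\qquad\int_Q|\partial_{v_k}\tilde\kappa_n(u,v)|\,du\le C/h_k.$$
Replacing $v$ by the centre of its box and using Lemma 12,
$$\mathbb E\int_Q|\tilde f_n-\mathbb E\tilde f_n|\,du\le Cn^{-\eta}+C\sum_A\mathbb E|\mu_n(A)-\mu(A)|\le Cn^{-c}.$$
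This is summable along $n_i=i^p$ for a large integer $p$.

Moreover, $\mathbb E\tilde f_n(u)\to f(u)$ at each interior Lebesgue point of $f$ for the quasi-metric $\max_k|u_k-v_k|^{2/a_k}$. This is because $\tilde\kappa_n(u,\cdot)$ is a rapidly decreasing approximate identity at scale $1/n$ for that quasi-metric. Almost every point is such a point [19, Chapter I, §3]. Thus $\tilde f_{n_i}(u)\to f(u)$ a.s. for a.e. $u$. For $n_i\le n\le n_{i+1}$, positivity and (9) give
$$(1-o(1))\tilde f_{n_i}(u)-o(1)\le\tilde f_n(u)\le(1+o(1))\tilde f_{n_{i+1}}(u)+o(1).$$
So $\tilde f_n$, and with it $f_n$, is strongly a.e. consistent. This proves the claim in Remark 10.

*Empirical marginals.* Choose $b'<\min\{b,1\}$ and $r$ with $\max_ka_k/2<r<b'/(1+b')$. We use Rio's inequality [16, Theorem 6.1]. Let $S_n$ be the partial sums of centred variables bounded by one with mixing coefficients at most $\alpha(\cdot)$. Let $V$ bound the total of the variances of the sums over the consecutive blocks of length $q$ in $\{1,\dots,N\}$. Then, for $\lambda\ge q$,
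$$\Pr\Big(\max_{n\le N}|S_n|\ge\tfrac72\lambda\Big)\le4\Big(1+\frac{\lambda q}V\Big)^{-\lambda/(2q)}+\frac{8N\alpha(q)}\lambda.$$
Apply this to $S_n=n(\mathbb F_{n,k}(x)-x)$ with $\lambda=N^{1-r}$, $q=\lfloor N^{1-r-\eta}\rfloor$ and $V=CNq^{1-b'}$. Since $(1-r)(1+b')>1$, the bound is $O(N^{-c})$ for small $\eta$, uniformly in $x$.

For $N=2^i$, take a grid of mesh $N^{-a_k/2}\ln^{-2}N$ covering the $k$th sides of the windows for all $N/2\le n\le N$. It has $O(\ln^3N)$ points. The Borel–Cantelli lemma and monotonicity give, a.s.,
$$\sup_{|x-u_k|\le h_k\ln n}|\mathbb F_{n,k}(x)-x|=o(h_k/\ln n).$$
Inside the window, replacing $v$ by $\mathbb F_n(v)$ therefore multiplies $\tilde\kappa_n(u,v)$ by $1+o(1)$. Outside it, both values are $o(1)$, by monotonicity of $\mathbb F_n$. With (9), this gives $f_n^R(u)\simeq\tilde f_n(u)$ a.s.

(ii) Say $a_1>\tau$, and choose $\tau/2<r<r'<a_1/2$. Note that $r'<1$. The *holes of level* $j$ are the open intervals of radius $2^{-jr'}$ centred at the multiples of $2^{-jr}/32$. Let $E$ be the part of $(0,1/2)$ covered by holes of levels $j\ge j_0$, with $j_0$ so large that $|E|<1/4$. Then
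$$f(u):=1+\big(I_E(u_1)-I_{E+1/2}(u_1)\big)\operatorname{sgn}(u_2-1/2)$$
is a copula density. It vanishes when $u_1\in E$ and $u_2<1/2$.

We now define the first coordinates $U_{s1}$. Given these, the other coordinates are drawn independently over $s$ from the conditional density $f$.

If $b\ge1$, let the $U_{s1}$ be i.i.d. uniform. If $b<1$, let $(L_t)_{t\in\mathbb Z}$ be i.i.d. nonnegative integers with $\Pr(L_t>q)=\frac12(q+1)^{-1-b}$. Let $\chi_s$ be the indicator that $t\le s<t+L_t$ for some $t$, and note that $\mathbb E\chi_s<1$. Given $\chi$, draw the $U_{s1}$ independently with densities
$$1+\tfrac12(\chi_s-\mathbb E\chi_s)\operatorname{sgn}(1/2-x).$$
Each $U_{s1}$ is uniform. As in Lemma 14, $\beta(q)\le2\sum_{i\ge q}\Pr(L_0>i)=O(q^{-b})$.

In both cases the $U_{s1}$ are conditionally independent with densities in $[1/2,3/2]$. Chernoff's bound on a grid shows that, a.s. for all large $n$,
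$$|J|/4\le\mathbb F_{n,1}(J)\le4|J|\qquad\text{for all intervals }J\subset[0,1]\text{ with }|J|\ge n^{-r'}.\tag{10}$$

Fix $u$ with $u_1\in(0,1/2)\setminus E$ and $u_2<1/2$, so that $f(u)=1$. We claim that, a.s.,
$$|\mathbb F_{n,1}(u_1)-u_1|\ge n^{-r}\quad\text{infinitely often.}\tag{11}$$
If $b\ge1$, then $r>1/2$ and this follows from the law of the iterated logarithm. If $b<1$, Hoeffding's inequality gives, a.s.,
$$n(\mathbb F_{n,1}(u_1)-u_1)=\frac{u_1}2\sum_{s=1}^n(\chi_s-\mathbb E\chi_s)+O(\sqrt{n\ln n}).$$
By the second Borel–Cantelli lemma, $L_t>t^{1/(1+b)}$ infinitely often. Hence the sum exceeds $cn^{1/(1+b)}$ in absolute value infinitely often. As $1/(1+b)>\max\{1/2,1-r\}$, (11) follows.

Take a large $n_0\in[2^j,2^{j+1})$ satisfying (11). Suppose $\mathbb F_{n_0,1}(u_1)\ge u_1+n_0^{-r}$, the other case being symmetric. The interval $(u_1-n_0^{-r}/8,u_1)$ contains the centre $x$ of a hole of level $j$, and this hole lies in $E$. By (10), $\mathbb F_{n_0,1}(x)>u_1$. But $\mathbb F_{n,1}(x)\to x<u_1$ in steps of size at most $1/n$. So $|\mathbb F_{n,1}(x)-u_1|\le1/n$ for some $n\ge n_0$.

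For this $n$, consider any $s\le n$. If $U_{s1}$ is outside the hole, (10) gives $|\mathbb F_{n,1}(U_{s1})-u_1|\ge n^{-r'}/8$. If it is inside, then $U_{s2}\ge1/2$, so $\mathbb F_{n,2}(U_{s2})$ is bounded away from $u_2$. By Hoeffding's inequality,
$$f_n^R(u)\le n^C\big(\exp\{-cn^{a_1-2r'}\}+\exp\{-cn^{a_2}\}\big).$$
Since $n_0$ can be taken arbitrarily large, $\liminf_nf_n^R(u)=0$ a.s. □
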